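# FINITE SIZE SCALING AT THE FERROMAGNETIC THRESHOLD OF THE DILUTED $p$-SPIN MODEL ON THE NISHIMORI LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diluted $p$-spin model (the Sourlas code) is considered at fixed $p\ge3$, finite connectivity and the Nishimori temperature, for couplings with all exponential moments. The Bethe formula for the free energy is proved with error $O(\sqrt N)$, and this order is attained at the threshold. The transition window has width $N^{-1/2}$.

The scaling functions are found for every such channel when $p\ge8$, and for almost every perturbation of any such channel when $3\le p\le7$. The excess free energy is the positive part of a Gaussian variable with explicit variance. At the threshold the absolute magnetization takes its ferromagnetic value with probability $1/2$ and vanishes otherwise.

## 1. Introduction.

Derrida's model [1] was interpreted as an error-correcting code in [2]. Hakobyan, Sahakyan and Daj [3] studied its random energy limit at the point where the rate equals the capacity. They found a correction of order $\sqrt N$ to the free energy and magnetization $1/2$. These are counterparts of the normal approximation in coding theory [4].

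A code of finite rate and fixed density has fixed $p$ and $O(N)$ couplings. Its levels are strongly correlated, and its threshold is given by a variational problem. This model was treated by replicas in [5] and by interpolation in [6]. The Bethe formula for such models was proved in [7] with error $o(N)$, and the fluctuations strictly below the threshold were found in [8]. Gaussian scaling laws for sparse codes were proved in [9] for iterative decoding on the erasure channel. The phase boundary of the fully connected model is studied in [10]. I know of no published determination of the critical window for optimal decoding of the diluted model on a noisy channel.

Here this window is determined. Let the number of couplings per spin be $\alpha_c+u/\sqrt N$, let $F$ be the excess of $\ln Z$ over its paramagnetic value, and let $m$ be the magnetization. The main formulas are
$$
F/\sqrt N\ \Rightarrow\ (u\psi+\sqrt v\,G)_+,\qquad E|m|\to q_*\,\Phi(u\psi/\sqrt v).
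$$
Here $G$ is standard normal, $\Phi$ is its distribution function, and the positive constants $\psi,v,q_*$ are computed from the cavity equations.

These formulas require the ferromagnetic solution at the threshold to be unique. This is proved for $p\ge8$, and for almost every perturbation of the channel for smaller $p$. The order of the correction and the width of the window are proved for all $p\ge3$ without uniqueness. Throughout, the temperature is Nishimori's and the couplings satisfy (1). Lower temperatures, the erasure channel and the logarithmic term of [3] are not treated.

The proof uses interpolation [6,7], the cavity scheme [11], decoupling by side information [12], and interpolation of characteristic functions [13]. The main new estimate is Lemma 1: $T$ extra observations decouple the spins with error $1/T$ rather than $1/\sqrt T$. This is what makes the scale $\sqrt N$ accessible.

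## 2. Finite size corrections to the free energy.

### 2.1. The model

Fix $p\ge3$ and a symmetric probability measure $\nu\ne\delta_0$ on $(-1,1)$, called the channel, such that
$$
\int(1-|\theta|)^{-r}\nu(d\theta)<\infty\quad\text{for all }r. \tag{1}
$$
The message $\xi$ is uniform in $\{\pm1\}^N$. Given $\xi$, draw a Poisson$(\alpha N)$ number of independent couplings $(\mathbf i_a,\theta_a)$. The tuple $\mathbf i_a$ is uniform in $[N]^p$, and $\theta_a$ has law $(1+\theta\xi_{\mathbf i_a})\nu(d\theta)$, where $\xi_{\mathbf i}=\xi_{i_1}\cdots\xi_{i_p}$. Put $J_a=\operatorname{artanh}\theta_a$ and
$$
H=-\sum_aJ_a\sigma_{\mathbf i_a},\qquad
F=\ln\Big(2^{-N}\sum_\sigma\prod_a(1+\theta_a\sigma_{\mathbf i_a})\Big).
$$
After a gauge transformation this is the ferromagnetically biased model on the Nishimori line. Gaussian and $\pm J$ couplings satisfy (1).

The Gibbs average $\langle\cdot\rangle$ for $e^{-H}$ is the posterior average given the data. The quantity $e^F$ is the likelihood ratio with respect to the null law, in which $\theta_a\sim\nu$.

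We also allow a *field* $\mu$, a finite symmetric measure on $(-1,1)$. This means that each site $i$ carries one-spin couplings with Poisson intensity $(1+\theta\xi_i)\mu(d\theta)$. Write $f_N(\alpha,\epsilon)=EF$ for the field $\epsilon\nu$.

Put $x_i=\langle\sigma_i\rangle$, and let $\rho$ be the empirical law of the $\pm x_i$. Put
$$
\nu_{2k}=\int\theta^{2k}d\nu,\qquad c_k=\frac{\nu_{2k}}{2k(2k-1)},\qquad \mathcal C=\sum_{k\ge1}c_k\le\ln2 .
$$
Thus $\mathcal C$ is the capacity. Constants $C$ depend on $p$, $\nu$ and an upper bound for $\alpha$. The average over uniform sites is $E_{\mathbf i}$.

Four elementary facts will be used.

**(a)** A new coupling changes $F$ by $\Delta=\ln(1+\theta\langle\sigma_{\mathbf i}\rangle)$. Given the data and $\mathbf i$, its $\theta$ has density $1+\theta\langle\sigma_{\mathbf i}\rangle$. So $\Delta$ has bounded conditional moments of each order, and its conditional mean is $\sum_kc_k\langle\sigma_{\mathbf i}\rangle^{2k}$. Derivatives of expectations in the Poisson intensities are given by such increments.

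**(b)** As data are added, $\langle\sigma_{\mathbf i}\rangle^{2k}$ is a submartingale. Hence $f_N$ is nonnegative, nondecreasing, $N$-Lipschitz, and convex in each argument.

**(c)** The law of $F$ given $\xi$ does not depend on $\xi$. The Poisson Poincaré inequality [14] and (a) give $\operatorname{Var}F\le CN$. Also $P(F<-z)\le e^{-z}$, since $Ee^{-F}\le1$.

**(d)** Changing $\alpha$ only changes the mean of a Poisson count. For $\alpha$ bounded away from zero, a change $O(N^{-1/2})$ gives mutually contiguous laws. A change $o(N^{-1/2})$ gives laws at vanishing total variation distance.

### 2.2. The threshold

Let $\mathcal P$ be the compact space of symmetric laws on $[-1,1]$. For $\pi\in\mathcal P$ put
$$
q_k(\pi)=\int x^{2k}d\pi,\qquad \Psi_j(\pi)=\sum_kc_kq_k(\pi)^j,\qquad \mathcal I(\pi)=\sum_k\frac{q_k(\pi)}{2k(2k-1)}.
$$
Let $\hat\pi$ be the law of $\theta x_1\cdots x_{p-1}$, with independent $\theta\sim\nu$ and $x_j\sim\pi$.

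For a Poisson process $(w_a)$ of intensity $\mu$, let $W_\pm=\prod_a(1\pm w_a)$, $W=(W_++W_-)/2$ and $V(\mu)=EW\ln W$. Let $S\mu$ be the law of $(W_+-W_-)/(2W)$ under $W\,dP$. Define
$$
\mathcal B_{\alpha,\epsilon}(\pi)=V(\alpha p\hat\pi+\epsilon\nu)-\alpha(p-1)\Psi_p(\pi),\qquad
\phi(\alpha,\epsilon)=\max_{\mathcal P}\mathcal B_{\alpha,\epsilon}.
$$
We omit $\epsilon$ when it is zero. Since $\mathcal B_\alpha(\delta_0)=0$, we have $\phi\ge0$. The threshold is $\alpha_c=\inf\{\alpha:\phi(\alpha)>0\}$.

The derivative of $V$ in a symmetric direction $\mu'$ is $\iint(1+wx)\ln(1+wx)\,\mu'(dw)\,S\mu(dx)$. Put $\mathsf T\pi=S(\alpha p\hat\pi)$. Then the derivative of $\mathcal B_\alpha$ at $\pi$ towards $\mathsf T\pi$ is
$$
\alpha p(p-1)\sum_kc_kq_k(\pi)^{p-2}\big(q_k(\mathsf T\pi)-q_k(\pi)\big)^2 .
$$
So every maximizer satisfies $\mathsf T\pi=\pi$. At such a point, $\partial_\alpha\mathcal B=\Psi_p$ and $\partial_\epsilon\mathcal B=\Psi_1$.

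The chain rule for relative entropy gives
$$
0\le V(\alpha p\hat\pi)=\alpha p\,\Psi_{p-1}(\pi)-\mathcal I(\mathsf T\pi). \tag{2}
$$
Since $\mathcal I\ge q_1/2$ and $q_k\le q_1$, a fixed point other than $\delta_0$ satisfies
$$
q_1^{p-2}\ge(2\alpha p\,\mathcal C)^{-1}. \tag{3}
$$
Hence $\alpha_c>0$. Taking $\pi$ uniform on $\pm1$ in (2) gives $\alpha_c\mathcal C\le\ln2$.

Let $\mathcal M$ be the set of maximizers of $\mathcal B_{\alpha_c}$. By (3) and compactness, it contains $\delta_0$ and at least one other point. The functional and its derivatives in $\alpha,\epsilon$ are jointly continuous, so
$$
\phi(\alpha_c+a,\epsilon)=\max_{\mathcal M}(a\Psi_p+\epsilon\Psi_1)+o(|a|+\epsilon). \tag{4}
$$

Choose $\pi_*\in\mathcal M$ to maximize $\Psi_1$ and, subject to that, $\Psi_p$. Put $r=\Psi_1(\pi_*)$, $\psi=\Psi_p(\pi_*)$ and $q_*=q_1(\pi_*)$. With $W$ formed from $\alpha_cp\hat\pi_*$, define
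$$
\begin{gathered}
\Sigma=\iint(1+wx)\ln^2(1+wx)\,\hat\pi_*(dw)\,\pi_*(dx),\\
v=EW\ln^2W-(EW\ln W)^2-\alpha_c(p-1)\Sigma .
\end{gathered} \tag{5}
$$
The uniqueness condition is
$$
\mathcal M=\{\delta_0,\pi_*\}. \tag{U}
$$
It is verified in Appendix B.

### 2.3. The error in the Bethe formula

Suppose the field is $\mu_0+\epsilon\nu$, and put $T=\epsilon N$. With all other intensities held fixed, define
$$
\kappa=\min\{1,\ \partial_TEx_1^2+1/T\}.
$$
Since $Ex_1^2$ increases and lies in $[0,1]$,
$$
\int_{T_1}^{T_1+T_0}\kappa\,dT\le2\quad(T_1\ge T_0),\qquad
\int_0^{T_1}\kappa\,dT\le2+\ln T_1\quad(T_1\ge1). \tag{6}
$$
The following estimate is proved in Appendix A.

**Lemma 1.** *Let $g:\{\pm1\}^j\to[b,1/b]$, extended multilinearly. For independent uniform sites put $A=\langle g(\sigma_{i_1},\dots,\sigma_{i_j})\rangle$ and $A_0=g(x_{i_1},\dots,x_{i_j})$. Then*
$$
E(A-A_0)^2+E\big|E_{\mathbf i}(A\ln A-A_0\ln A_0)\big|\le C^jb^{-C}\kappa .
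$$

By (1), the conditional mean increment of $F$ due to a $p$-spin coupling is therefore $\Psi_p(\rho)+e$, with $E|e|\le C\kappa$.

**Interpolation.** Fix $\pi$. For $0\le t\le1$, take density $\alpha(1-t)$ and field $\alpha pt\hat\pi+\epsilon\nu$. Put
$$
\tilde F_t=F-\alpha N(p-1)t\Psi_p(\pi),
$$
$$
\Gamma(\rho)=\sum_kc_k\big[q_k(\rho)^p-pq_k(\pi)^{p-1}q_k(\rho)+(p-1)q_k(\pi)^p\big].
$$
The function $\Gamma$ is continuous and nonnegative, and it vanishes only at $\pi$. By (a), $\partial_tE\tilde F_t=-\alpha NE[\Gamma(\rho_t)+e_t]$. At $t=1$ the sites are independent. Thus
$$
f_N(\alpha,\epsilon)=N\mathcal B_{\alpha,\epsilon}(\pi)+\alpha N\int_0^1E[\Gamma(\rho_t)+e_t]\,dt. \tag{7}
$$

**Cavity step.** Delete the last spin, with its couplings, from a system of $n+1$ spins. The remaining system has density $\alpha'=\alpha(n/(n+1))^{p-1}$. Let $\rho$ and $\kappa$ refer to it, and let $\epsilon\le3$.

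We have $f_{n+1}(\alpha,\epsilon)-f_n(\alpha',\epsilon)=EA\ln A$. Here $A$ is the Gibbs average of the product of the deleted factors, averaged also over the last spin. In this expectation the deleted couplings have the null law.

If there are $d$ deleted couplings, then $|A\ln A|\le C4^d$. At a cost $O(1/n)$, we may therefore suppose that each contains the last spin once, and that the $p$-spin ones have mean number $\alpha p$.

Apply Lemma 1 with $b=\prod_a(1-|\theta_a|)$. By (1), the factor $C^{pd}b^{-C}$ is integrable. Hence
$$
EA\ln A=EV(\alpha p\hat\rho+\epsilon\nu)+O(\kappa).
$$
By convexity, $f_n(\alpha,\epsilon)-f_n(\alpha',\epsilon)\ge\alpha(p-1)E\Psi_p(\rho)-C\kappa$. Subtracting gives
$$
f_{n+1}(\alpha,\epsilon)-f_n(\alpha,\epsilon)\le E\mathcal B_{\alpha,\epsilon}(\rho)+C\kappa. \tag{8}
$$

Put $R_N=f_N-N\phi$. Sum (8) and average the field strength over $[\epsilon+\gamma,\epsilon+2\gamma]$. For $n\le N\le2n$ and $\epsilon,\gamma\le1$, (6) gives
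$$
R_N(\alpha,\epsilon)\le R_n(\alpha,\epsilon)+CN\gamma+C\frac{N-n}{N\gamma}. \tag{9}
$$
Take $\gamma=N^{-1/2}$ and iterate over dyadic sizes. This bounds $R_N$ from above. The same averaging in (7), with $\pi$ a maximizer, bounds it from below. Thus
$$
|R_N(\alpha,\epsilon)|\le C\sqrt N\qquad(0\le\epsilon\le1). \tag{10}
$$

A field improves the upper bound. Fix $K\ge2$, use (10) at size $\lceil N/K^2\rceil$, and sum (8) from there to $N$. For large $N$ we obtain
$$
\frac1K\int_K^{2K}R_N(\alpha,y/\sqrt N)\,dy\le C\sqrt N\,\frac{\ln K}K. \tag{11}
$$

### 2.4. Fluctuations of the ferromagnetic branch

From now on $\alpha=\alpha_N=\alpha_c+u/\sqrt N$. Assume that $u\ge0$ or that (U) holds. Let $F_y$ be the free energy in the field $y\nu/\sqrt N$, and put
$$
X_N(y)=F_y/\sqrt N-yr .
$$
By (c), (4) and (10), $\limsup_N\sup_{y\le2K}EX_N(y)^2$ is bounded independently of $K$.

Use (7) with $\pi=\pi_*$. By the choice of $\pi_*$,
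$$
\max_{\mathcal M}(u\Psi_p+y\Psi_1)-u\psi-yr\to0\qquad(y\to\infty).
$$
Together with (4), (6) and (11), this gives
$$
\lim_{K\to\infty}\limsup_{N\to\infty}\frac{\sqrt N}K\int_K^{2K}\!\!\int_0^1E\big[\Gamma(\rho_t)+|e_t|\big]dt\,dy=0. \tag{12}
$$
In particular, for fixed $K$, we have $\rho_t\to\pi_*$ in probability and $\kappa\to0$, both in measure with respect to $(t,y)$.

Let $\mathcal E_t=\exp(is\tilde F_t/\sqrt N)$ and $\chi(t)=E\mathcal E_t$. Differentiate in $t$ and expand the increments, using their bounded third moments:
$$
\chi'(t)=-is\alpha\sqrt N\,E\big[\mathcal E_t(\Gamma(\rho_t)+e_t)\big]-\frac{\alpha s^2}2E\big[\mathcal E_t(p\Sigma_1-\Sigma_p)\big]+O(N^{-1/2}).
$$
Here $\Sigma_1$ and $\Sigma_p$ are the conditional second moments of the increments due to a one-spin coupling from $\hat\pi_*$ and to a $p$-spin coupling.

The first term is controlled by (12). The function $(1+z)\ln^2(1+z)$ is continuous on $[-1,1]$, so Lemma 1 and $\rho_t\to\pi_*$ show that $\Sigma_1$ and $\Sigma_p$ both tend to $\Sigma$. Consequently
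$$
\chi(0)-e^{s^2\alpha_c(p-1)\Sigma/2}\chi(1)
$$
tends to zero in absolute value, averaged over $y$, in the order of limits of (12).

At $t=1$, $F$ is a sum of $N$ independent copies of $\ln W$ under $W\,dP$, with bounded third moments. The mean of $\tilde F_1/\sqrt N$ is $u\psi+yr+o(1)$. The central limit theorem now shows that $v\ge0$ and
$$
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1K\int_K^{2K}\big|Eg(X_N(y))-Eg(u\psi+\sqrt vG)\big|\,dy=0 \tag{13}
$$
for every bounded continuous $g$. The second moment bound extends this to continuous $g$ of linear growth.

In fact $v>0$. Otherwise, along suitable sequences of $N$ and $y$, the same statistic $X_N(y)$ would tend to $0$ for $u=0$ and to $\psi>0$ for $u=1$. This contradicts (d).

### 2.5. Removal of the field

Regard $y$ as the time at which one-spin couplings arrive, and let $\rho_y$ be the corresponding empirical law. By (a),
$$
F_y-F_0-\sqrt N\int_0^y\Psi_1(\rho_s)\,ds
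$$
is a martingale with variance $O(y\sqrt N)$. Hence, uniformly for bounded $y$,
$$
F_0/\sqrt N=X_N(y)+\int_0^y\big(r-\Psi_1(\rho_s)\big)ds+o_{L^1}(1). \tag{14}
$$

We claim that $E(\Psi_1(\rho_s)-r)_+\to0$ for each fixed $s$. Let $D=\{\Psi_1(\rho_s)>r\}$ and fix $\epsilon>0$. By (b),
$$
E[F_{\epsilon\sqrt N}-F_s;D]\ge(\epsilon N-s\sqrt N)\,E[\Psi_1(\rho_s);D].
$$
By (c) and (10), the left side is $N\phi(\alpha_c,\epsilon)P(D)+O(\sqrt N)$. Divide by $\epsilon N$, and let $N\to\infty$ and then $\epsilon\to0$. The claim follows from (4).

Thus (13) and (14) imply, for $z>0$,
$$
\liminf P(F_0>z\sqrt N)\ge P(u\psi+\sqrt vG>z). \tag{15}
$$

For the opposite bound, let $m=N^{-1}\sum_i\sigma_i\xi_i$, where $\sigma$ is drawn from the Gibbs measure. For each fixed $\sigma$, the mean of its weight given $\xi$ is
$$
\exp(\alpha N\nu_2m^p+y\sqrt N\nu_2m).
$$
Fix $0<\eta<1$ with $\alpha_c\eta<1/4$. For uniform $\sigma$, the mean of $\exp(Nm^2/4+y\sqrt N|m|)$ is bounded. Therefore $E[e^{F_y};|m|\le\eta]\le C_y$, and
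$$
P(F_y>z,\ |m|\le\eta)\le C_ye^{-z}. \tag{16}
$$
Also, $\xi$ is a posterior sample, so Lemma 1 gives, for every event $D$ determined by the data,
$$
E[m^2;D]=E\big[E_{\mathbf i}\langle\sigma_{i_1}\sigma_{i_2}\rangle^2;D\big]\le2E[q_1(\rho)^2;D]+C\kappa. \tag{17}
$$

Now assume (U) and fix $K$. Sum (8) over $N-\lfloor N^{3/4}\rfloor\le n<N$, at density $\alpha_N$ and field strength $y/\sqrt N$. Integrate over $0\le y\le3K$. By (10), the left side is $O(\sqrt N)$. By (6), some $n=n(N)$ in this range satisfies
$$
\int_0^{3K}E\mathcal B_{\alpha_c}(\rho)\,dy\ge-O(N^{-1/4}).
$$
The functional $\mathcal B_{\alpha_c}$ is negative off $\mathcal M$. Using (d) to adjust the density, we conclude that in the system of size $n$ and density $\alpha_n$, the law $\rho_y$ approaches $\{\delta_0,\pi_*\}$ in probability, in measure over $y\in[0,2K]$.

Apply (17) with $D=\{q_1(\rho_y)<q_*/2\}$, and then (16). For every $z>0$, the probability of $D\cap\{F_y>z\sqrt n/2\}$ tends to zero in measure. Moreover $F_y\ge F_0-o_{L^1}(\sqrt n)$ by the martingale decomposition. So on $\{F_0>z\sqrt n\}$ we have $\Psi_1(\rho_y)\to r$, and the integral in (14) is negligible.

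By uniform integrability,
$$
EF_0/\sqrt n\le\frac1K\int_K^{2K}EX_n(y)_+\,dy+z+o(1).
$$
Inequality (9) with $\gamma=N^{-5/8}$ gives $f_N(\alpha_N,0)\le f_n(\alpha_n,0)+O(N^{3/8})$. Let $N\to\infty$, $z\to0$ and $K\to\infty$. Then (13) yields
$$
\limsup f_N(\alpha_N,0)/\sqrt N\le\bar f(u):=E(u\psi+\sqrt vG)_+ .
$$
By (15) and (c), every limit law of $F_0/\sqrt N$ stochastically dominates $(u\psi+\sqrt vG)_+$. Its mean is no larger, so the two laws coincide. We have proved the following.

**Theorem 1.** *Let $p\ge3$ and let $\nu$ satisfy (1).*

1. *Uniformly for bounded $\alpha$, $|EF-N\phi(\alpha)|\le C\sqrt N$.*
2. *The constant $v$ in (5) is positive. At $\alpha=\alpha_c$, $\liminf EF/\sqrt N\ge\sqrt{v/2\pi}$.*
3. *If (U) holds and $\alpha=\alpha_c+u/\sqrt N$, then*
$$
F/\sqrt N\ \Rightarrow\ (u\psi+\sqrt v\,G)_+
$$
*and the means converge. In particular, $EF\sim\sqrt{vN/2\pi}$ at the threshold.*

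The mutual information between the message and the data is $\alpha N\mathcal C-EF$. It therefore has the same correction with the opposite sign.

## 3. Calculation of the magnetization.

We return to zero field and put $\Phi_u=\Phi(u\psi/\sqrt v)$. For every $j$,
$$
Em^j=E\langle\sigma_{i_1}\cdots\sigma_{i_j}\rangle^2 ,
$$
so all moments of $m$ increase when data are added.

### 3.1. The width of the window

For $u\ge0$, (15) and (16) give $\liminf P(|m|>\eta)\ge\Phi_u$.

Let $u<0$. By (3), there is $c>0$ such that $\Psi_p\ge c\Psi_1$ on $\mathcal M$. By (4) and (10),
$$
\int_0^{c|u|}E\Psi_1(\rho_y)\,dy\le f_N(\alpha_N,c|u|/\sqrt N)/\sqrt N\le C+o(1).
$$
Average (17) over $y\in[c|u|/2,c|u|]$ and use the monotonicity of $Em^2$. This gives $\limsup Em^2\le C/|u|$.

Thus each of the events $|m|>\eta$ and $|m|\le\eta$ has probability bounded away from zero for some $u$. By (d), the same is true for every $u$.

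### 3.2. The scaling function

Assume (U). By Theorem 1 and (b),
$$
f_n(\alpha_c+u'/\sqrt N,0)/\sqrt N\to\bar f(u')
$$
uniformly for $|u'-u|\le1$ and $N\le n\le N+\sqrt N$. Choose $\gamma=\gamma_N\to0$, with $\gamma\ge N^{-1/8}$, so that the error is at most $\gamma^2$.

Take density $\alpha_N(1+2\gamma/\sqrt N)^{p-1}$. Sum (8) over $N\le n<N+\lceil\gamma\sqrt N\rceil$, and average the field strength $y/\sqrt N$ over $y\in[\gamma^2,2\gamma^2]$. The left side is $O(\gamma^2\sqrt N)$. So we can choose $n$ and $y$ for which the cavity system has $E\mathcal B_{\alpha_c}(\rho)\to0$ and $\kappa\to0$. In this system $\rho$ approaches $\{\delta_0,\pi_*\}$.

Derivatives of convex functions converge to the derivative of a differentiable limit. Hence $E\Psi_p(\rho)\to\bar f'(u)=\psi\Phi_u$, and the limiting probability of $\pi_*$ is $\Phi_u$.

Our choice of density makes the intensity of every tuple at least $\alpha_NN^{1-p}$. So the original system can be realized as part of this cavity system. By (b) and Lemma 1, in the original system,
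$$
\limsup E\langle\sigma_{i_1}\cdots\sigma_{i_j}\rangle^{2k}\le q_k(\pi_*)^j\,\Phi_u\qquad(j,k\ge1). \tag{18}
$$
Convexity in the original system gives $\sum_kc_kE\langle\sigma_{\mathbf i}\rangle^{2k}\to\psi\Phi_u$ for $j=p$. Therefore (18) is attained when $j=p$.

Every limit law of $m$ now satisfies
$$
|m|\le q_*,\qquad Em^2\le q_*^2\Phi_u,\qquad Em^p=q_*^p\Phi_u .
$$
The first statement follows from the high even moments in (18). Equality must hold almost surely in $m^p\le q_*^{p-2}m^2$. Hence $m^p\in\{0,q_*^p\}$, and the second value has probability $\Phi_u$.

### 3.3. A fixed number of couplings

Continue to assume (U), and put $v_0=v-\alpha_c\psi^2$. We first show that $v_0>0$. For $\gamma>0$ let
$$
g_a=1+\gamma\big(\operatorname{sgn}(\theta_a\xi_{\mathbf i_a})-|\theta_a|\big),\qquad
Y=N^{-1/2}\Big(\sum_ag_a-\alpha N\Big).
$$
Then $EY^2\le\alpha(1+\gamma^2)$, and $EY^4$ is bounded. For a new coupling,
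$$
E[g\Delta]=E\Delta+\gamma E\big[(1-\theta^2)\langle\sigma_{\mathbf i}\rangle\operatorname{artanh}(|\theta|\langle\sigma_{\mathbf i}\rangle)\big]\ge E\Delta+\gamma c'Em^p,
$$
where $\theta\sim\nu$ in the middle expression and $c'=\int|\theta|(1-\theta^2)d\nu>0$.

The Mecke formula [14] gives $E[YF/\sqrt N]=\alpha E[g\Delta]$. Pass to a joint limit, using uniform integrability, and apply the Cauchy–Schwarz inequality:
$$
\alpha_c\Phi_u(\psi+\gamma c'q_*^p)\le\sqrt{v\alpha_c(1+\gamma^2)}.
$$
Letting $u\to\infty$ and optimizing in $\gamma$ gives $v_0\ge\alpha_c(c'q_*^p)^2>0$.

Now take exactly $\lfloor\alpha_cN+u\sqrt N\rfloor$ couplings. Let $h_N(u)$ be either a moment of $m$ or the mean of a bounded Lipschitz function of $F/\sqrt N$. In the first case $h_N$ is monotone. In the second it is asymptotically Lipschitz, by (a).

Any subsequential limit $h$, convolved with the centered Gaussian of variance $\alpha_c$, equals the limit already found for a Poisson number of couplings. Gaussian convolution is injective on bounded functions. Therefore $h$ is given by the same formula with $v/\psi^2$ replaced by $v/\psi^2-\alpha_c$. The means of $F/\sqrt N$ also converge, since the Efron–Stein inequality bounds their variances.

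These calculations give the main result.

**Theorem 2.** *Let $p\ge3$, let $\nu$ satisfy (1), and let $\alpha=\alpha_c+u/\sqrt N$.*

1. *There is $\eta>0$ such that, for each $u$, all limit points of $P(|m|>\eta)$ lie in $(0,1)$. They are at least $\Phi(u\psi/\sqrt v)$ when $u\ge0$, and at most $C/|u|$ when $u<0$.*
2. *If (U) holds, then $|m|$ converges in law to a variable equal to $q_*$ with probability $\Phi(u\psi/\sqrt v)$, and to $0$ otherwise. For odd $p$ this holds for $m$ itself. In particular, at the threshold,*
$$
E|m|\to q_*/2 .
$$
3. *If (U) holds and there are exactly $\lfloor\alpha_cN+u\sqrt N\rfloor$ couplings, then part 2 and Theorem 1(3) hold with $v$ replaced by $v-\alpha_c\psi^2>0$.*

*Condition (U) holds for every such $\nu$ when $p\ge8$. For $3\le p\le7$ it holds for almost every perturbation of $\nu$, in the sense of Lemma 2.*

For $3\le p\le7$, I have not verified (U) for the unperturbed Gaussian or $\pm J$ couplings. Theorem 1(1–2) and Theorem 2(1) apply to them unconditionally.

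## Appendix A

Here we prove Lemma 1. Put $\dot\sigma_i=\sigma_i-x_i$ and $\delta=\partial_TEx_1^2$. We may assume $\kappa=\delta+1/T$, since the other case is trivial.

A new one-spin coupling $(l,\theta)$ changes $x_i$ by
$$
D_{l,\theta}x_i=\frac{\theta\langle\dot\sigma_i\dot\sigma_l\rangle}{1+\theta x_l}.
$$
By orthogonality of martingale increments,
$$
\delta=E(Dx_i)^2\ge\tfrac12\nu_2\,E\langle\dot\sigma_{i_1}\dot\sigma_{i_2}\rangle^2. \tag{A.1}
$$

Let $\zeta=N^{-1}\sum_i\dot\sigma_i\delta_{x_i}$. We claim that, for every 1-Lipschitz $\varphi$ bounded by 2,
$$
E\langle\zeta(\varphi)^2\rangle\le\nu_2^{-2}(4/T+\delta). \tag{A.2}
$$
The left side is the least mean square error in estimating $Y=N^{-1}\sum_i\varphi(x_i)\xi_i$ from the data.

Consider the couplings belonging to the field $\epsilon\nu$. Given $\xi$, their intensity is $\lambda(i,d\theta)=\epsilon(1+\theta\xi_i)\nu(d\theta)$, of total mass $T$. Labelling these couplings does not change the posterior. Put
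$$
U=\sum_a\theta_a\varphi(x_{i_a}^{-a}),
$$
where the superscript means that coupling $a$ is omitted. This is a function of the data.

For $h(i,\theta)=\theta\varphi(x_i)$ we have $\int h\,d\lambda=T\nu_2Y$. The Poisson–Skorokhod isometry [14] states that
$$
E\Big(U-\int h\,d\lambda\Big)^2=E\int h^2d\lambda+E\iint D_{a'}h(a)\,D_ah(a')\,\lambda(da)\lambda(da').
$$
The first term is at most $4T$. By the Cauchy–Schwarz inequality and the Lipschitz bound, the second is at most $T^2\delta$. Using $U/(T\nu_2)$ as an estimator proves (A.2).

Define
$$
\|\zeta\|=|\zeta(1)|+|\zeta(x+1)|+\int_{-1}^1|\zeta((x-z)_+)|\,dz .
$$
Then $E\langle\|\zeta\|^2\rangle\le C\kappa$. Taylor's formula in each variable shows that, for a smooth function $k$ on $[-1,1]^2$,
$$
|(\zeta\otimes\zeta)(k)|\le\|\zeta\|^2\max_{l,l'\le2}\|\partial_1^l\partial_2^{l'}k\|_\infty. \tag{A.3}
$$

By multilinearity,
$$
A-A_0=\sum_{R\subset[j],\,|R|\ge2}\partial_Rg(x_{i_1},\dots,x_{i_j})\Big\langle\prod_{l\in R}\dot\sigma_{i_l}\Big\rangle,
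\qquad|\partial_Rg|\le1/b .
$$
Using two replicas,
$$
E_{\mathbf i}\Big\langle\prod_{l\in R}\dot\sigma_{i_l}\Big\rangle^2=\big\langle(\dot\sigma^1\!\cdot\dot\sigma^2/N)^{|R|}\big\rangle\le4^{|R|}E_{\mathbf i}\langle\dot\sigma_{i_1}\dot\sigma_{i_2}\rangle^2 .
$$
With (A.1), this proves the bound on $E(A-A_0)^2$.

Finally,
$$
|A\ln A-A_0\ln A_0-(1+\ln A_0)(A-A_0)|\le(A-A_0)^2/(2b).
$$
Insert the expansion of $A-A_0$ into the linear term. For each $R$, first average over two sites belonging to $R$, and apply (A.3) to $(1+\ln g)\partial_Rg$. The required derivatives are bounded by $Cb^{-C}$, and the remaining factors $\dot\sigma$ are bounded by 2. Summing over $R$ proves the lemma. ∎

## Appendix B

Let $\nu^{(j)}$ be the uniform law on $\{\pm2^{-j}\}$.

**Lemma 2.** *Let $\nu$ satisfy (1).*

1. *If $p\ge8$, then (U) holds.*
2. *If $p\ge3$ and $\gamma>0$, take $s_j$ independent and uniform in $[0,\gamma2^{-j}]$, $j\ge1$. Almost surely, (U) holds for the normalization of $\nu_s=\nu+\sum_js_j\nu^{(j)}$.*

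Both parts use $\mathsf H_w(\pi)=\int(1+x)^{1-w}(1-x)^wd\pi$, for $0\le w\le1/2$. The Poisson product formula gives
$$
\mathsf H_w(\mathsf T\pi)=\exp\big(-\alpha p(1-\mathsf H_w(\hat\pi))\big). \tag{B.1}
$$

*Proof of part 1.* Write $\mathsf H=\mathsf H_{1/2}$. Then
$$
\mathsf H(\pi)=1-\sum_kb_kq_k(\pi),\qquad b_k=\frac{\binom{2k}k}{4^k(2k-1)}\ge\frac1{2k(2k-1)} .
$$
Let $\pi\in\mathcal M\setminus\{\delta_0\}$ and $s=\alpha_c\Psi_{p-1}(\pi)/\ln2\le1$. By (B.1), $\mathsf H(\pi)\le2^{-ps}$.

The function $g(s)=s(1-\ln s)$ is concave and increasing on $[0,1]$, with $g(0)=0$. Also $pq^{p-1}-(p-1)q^p\le g(q^{p-1})$. Since $\mathcal B_{\alpha_c}(\pi)=0$ and $\alpha_c\mathcal C\le\ln2$, (2) and Jensen's inequality give
$$
\mathcal I(\pi)=\alpha_c\sum_kc_k\big[pq_k^{p-1}-(p-1)q_k^p\big]\le g(s)\ln2 .
$$
For $p\ge8$, (3) gives $q_1>0.66$. Hence $g(s)\ge q_1/(2\ln2)>0.47>g(0.15)$, so $s>0.15$.

Next use the elementary inequalities $h_2((1-x)/2)\le\sqrt{1-x^2}$, for the binary entropy in bits, and $1-g(s)\ge3(1-s)^2/(4+2s)$. They give
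$$
\frac{3(1-s)^2}{4+2s}\le1-\frac{\mathcal I(\pi)}{\ln2}\le\mathsf H(\pi)\le2^{-8s}.
$$
The inequality between the outer terms fails at $s=0.15$, where $0.50>0.44$, and at $s=0.8$, where $0.021>0.012$. The left side is log-concave, so it fails on the whole interval. Thus $s>0.8$.

The map $\mathsf T$ preserves the degradation order of channels [15]. Its iterates from the uniform law on $\pm1$ decrease to a fixed point $\bar\pi$ dominating all others. In particular, $q_k(\pi)\le q_k(\bar\pi)$ for all $k$. By (B.1),
$$
0\le\mathsf H(\pi)-\mathsf H(\bar\pi)\le\mathsf H(\pi)\,\alpha_c\nu_2\,p(p-1)\big(\mathsf H(\pi)-\mathsf H(\bar\pi)\big).
$$
Since $\alpha_c\nu_2\le2\ln2$, the coefficient is at most $2\ln2\cdot p(p-1)2^{-0.8p}<0.92$. So $\mathsf H(\pi)=\mathsf H(\bar\pi)$, all the moments agree, and $\pi=\bar\pi$.

*Proof of part 2.* The model depends on $\alpha$ and $\nu$ only through the measure $\alpha\nu$. Let $a(s)\nu_s$ be the intensity at the threshold. The function $a$ is measurable, and by (b) and (10) it is nonincreasing in each coordinate. By Fubini's theorem, almost surely all its partial derivatives exist.

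Fix such an interior point $s$ and a maximizer $\pi\ne\delta_0$. Along the threshold surface, $\mathcal B(\pi)$ is nonpositive and vanishes at $s$. Indicating the channel by a superscript, differentiation gives
$$
\partial_ja(s)\,\Psi_p^{\nu_s}(\pi)+a(s)\,\Psi_p^{\nu^{(j)}}(\pi)=0\qquad(j\ge1).
$$
For two nontrivial maximizers $\pi,\pi'$, the power series
$$
\sum_k\frac{\tau^{2k}q_k(\pi)^p}{2k(2k-1)}\quad\text{and}\quad\sum_k\frac{\tau^{2k}q_k(\pi')^p}{2k(2k-1)}
$$
are therefore proportional, with one constant, at all the points $\tau=2^{-j}$. Hence $q_k(\pi)=\lambda q_k(\pi')$ for every $k$. We may suppose $0<\lambda\le1$, so that $\pi=\lambda\pi'+(1-\lambda)\delta_0$.

Both laws are fixed points. Writing $\mathsf H_w(\pi')=e^{-\ell}$, (B.1) gives
$$
e^{-\lambda^{p-1}\ell}=\lambda e^{-\ell}+1-\lambda .
$$
As $w$ varies, $\ell$ covers a nondegenerate interval starting at zero. Differentiating there gives $\lambda^{p-1}=\lambda$. Since $p\ge3$, we have $\lambda=1$ and $\pi=\pi'$. ∎

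## References

[1] B. Derrida, Phys. Rev. B 24 (1981) 2613.

[2] N. Sourlas, Nature 339 (1989) 693.

[3] Y. M. Hakobyan, D. B. Sahakyan, M. R. Daj, *Finite size corrections on the boundary between the spin-glass and the ferromagnetic phases of Derrida's model*, arXiv preprint (1996).

[4] V. Strassen, Trans. Third Prague Conf. Information Theory (1962) 689; Y. Polyanskiy, H. V. Poor, S. Verdú, IEEE Trans. Inf. Theory 56 (2010) 2307.

[5] R. Vicente, D. Saad, Y. Kabashima, *Finite-connectivity systems as error-correcting codes*, cond-mat/9904342.

[6] S. Franz, M. Leone, J. Stat. Phys. 111 (2003) 535; A. Montanari, *Tight bounds for LDPC and LDGM codes under MAP decoding*, cs/0407060.

[7] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. 333 (2018) 694.

[8] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos, *Charting the replica symmetric phase*, Commun. Math. Phys. 359 (2018) 603.

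[9] A. Amraoui, A. Montanari, T. Richardson, R. Urbanke, *Finite-length scaling for iteratively decoded LDPC ensembles*, cs/0406050; A. Dembo, A. Montanari, *Finite size scaling for the core of large random hypergraphs*, math/0702007.

[10] P. Gillin, H. Nishimori, D. Sherrington, *Multispin Ising spin glasses with ferromagnetic interactions*, cond-mat/0103292; Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.

[11] M. Aizenman, R. Sims, S. Starr, Phys. Rev. B 68 (2003) 214403.

[12] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008) 385.

[13] F. Guerra, F. L. Toninelli, J. Math. Phys. 43 (2002) 6224.

[14] G. Last, *Stochastic analysis for Poisson processes*, in Stochastic Analysis for Poisson Point Processes, Springer (2016).

[15] T. Richardson, R. Urbanke, *Modern Coding Theory*, Cambridge University Press (2008), Chapter 4.
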